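# Zigzag Modes: Minimum Convex Covers for Non-Penetration of Rectangles of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how many convex sets are needed to express that $n$ bodies do not overlap. This number governs the size of a Graph of Convex Sets (GCS) for multi-body planning and the running time of enumeration algorithms for packing. Choosing a separating face for every pair of bodies gives $2^{\Theta(n^2)}$ modes. For $n$ axis-aligned rectangles whose side lengths are not fixed in advance, we prove that the minimum is exactly $n!\,B_n$, where $B_n=\Theta(8^n/n^4)$ is the $n$th Baxter number. The lower bound holds for arbitrary convex sets. The upper bound uses only separating faces, and a mode containing a given placement can be found in $O(n^3)$ time. The previous bounds were roughly $n!\,6.83^n$ and $n!\,11.09^n$. For axis-aligned boxes with free side lengths in any fixed dimension $d\ge3$, we show that the minimum is $(n!)^{d+o(1)}$. For translating convex polygons of fixed shapes with at most $k$ edges each, we show that it lies between $n!$ and $n!\,(48k)^{3n+1}$.

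## 1 Introduction

Planning the motion of several bodies requires deciding, for each pair, what keeps them apart. One block may be left of another, right of it, above it or below it. Once these discrete choices are made, the positions range over a convex set.

A Graph of Convex Sets [2] turns each combination of choices, called a *mode*, into a vertex. Chew Chia et al. [1] model planar pushing in this way. With contact choices included, five bodies already give about $10^9$ vertices. Their algorithm GCS\* searches such graphs without building them, and they point out that a more careful construction of modes could shrink the search space. We ask how far the non-penetration modes can be reduced without losing any configuration.

Rectangles are the basic case, and there the question has a long history in chip design. A list of modes is *complete* if it covers every placement of $n$ rectangles of any sizes. The classical sequence pairs form a complete list of length $(n!)^2$ [7,8]. The best previous upper and lower bounds, due to Silvanus and Vygen [9], differ by an exponential factor.

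We determine the minimum for every $n$. It is $n!\,B_n$, where
$$B_n=\sum_{j=1}^{n}\frac{\binom{n+1}{j-1}\binom{n+1}{j}\binom{n+1}{j+1}}{\binom{n+1}{1}\binom{n+1}{2}}=1,\,2,\,6,\,22,\,92,\,422,\dots$$
For five rectangles, $11{,}040$ of the $4^{10}=1{,}048{,}576$ face choices suffice. No smaller family of convex sets, of any kind, covers the placements of all sizes.

The proof uses two ideas. First, a convex set of placements cannot contain two different tilings of a square in which each tile holds one diagonal cell. This gives the lower bound. Second, after deleting a corner rectangle, we can extend its neighbors into the vacated space in a herringbone pattern. Every sequence pair for the modified placement then has room to reinsert the deleted rectangle in one of a few prescribed places. The tilings and the prescribed places obey the same recursion, so the bounds meet.

The plane turns out to be exceptional. For boxes with free side lengths, the exponent of $n!$ is $1$ in dimension two and $d$ in every fixed dimension $d\ge3$.

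Section 4 gives the construction and states these results. Section 5 treats polygons of fixed shapes, as in planar pushing. The proofs are in Appendix A.

## 2 Related Work

Search methods for GCS [1,3,4] take the convex sets as given. Huang et al. [5] enumerate the contact modes available at a configuration. We study the size of a global cover of the collision-free configurations. Minimum convex covers are difficult in general: the problem is $\exists\mathbb R$-complete for a single polygon [6].

The closest work is that of Silvanus and Vygen [9]. They show that the smallest complete list of modes for rectangles has size between
$$\Omega\!\left(\frac{n!}{n^4}\,(4+2\sqrt2)^n\right)\quad\text{and}\quad O\!\left(\frac{n!}{n^6}\Big(\frac{11+5\sqrt5}{2}\Big)^n\right).$$
Silvanus [10] computed the minimum for small $n$ and made conjectures that link it to the Baxter numbers through a class of pattern-avoiding permutations. Theorem 2 proves the value that those conjectures predict. Our family is defined independently, and we do not claim that it coincides with his class. In three dimensions, the sequence quintuples of Yamazaki et al. [11] give $(n!)^5$ modes. Theorem 3 lowers this exponent to $3+o(1)$ and shows that $3$ is optimal.

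Baxter numbers are known to count diagonal rectangulations [14,15], which are our lower-bound placements. Their generating tree is classical [12,13]. In higher dimensions we use random nets [16] and the upper bound theorem for monomial ideals [17]. The lower bound there adapts the staircase construction of point sets with many maximal empty boxes [18]. Our bound for polygons uses the standard vertical decomposition, in the spirit of kinetic separation structures [19].

## 3 Problem Formulation

A *box* in $\mathbb R^d$ is a product of $d$ closed intervals of positive length. Two intervals or boxes *overlap* if their interiors meet. A *separation* of two boxes is one of the $2d$ inequalities stating that, on some axis, one box ends no later than the other begins. Two boxes are non-overlapping exactly when they satisfy a separation.

A *placement* is a list of $n$ labeled, pairwise non-overlapping boxes. Their endpoints give a point of $\mathbb R^{2dn}$, so side lengths are variables. A *mode* chooses one separation for each pair. The placements satisfying a mode form a convex set.

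| Symbol | Meaning |
|---|---|
| $\mathcal F_d(n)$ | Set of all placements of $n$ boxes in $\mathbb R^d$ |
| $\kappa_d(n)$ | Fewest convex sets whose union is $\mathcal F_d(n)$ |
| $\mu_d(n)$ | Fewest modes such that every placement satisfies one |
| $[x_i^-,x_i^+]\times[y_i^-,y_i^+]$ | Rectangle $i$, when $d=2$ |
| $i$ is left of $j$ | $x_i^+\le x_j^-$ |
| $i$ is below $j$ | $y_i^+\le y_j^-$ |

Clearly $\kappa_d(n)\le\mu_d(n)$. The quantity studied in [9,10] is $\mu_2(n)$. Lower bounds on $\kappa_d(n)$ also apply to convex sets described with auxiliary variables, because projection preserves convexity.

## 4 Approach

### 4.1 Sequence Pair Formulation

A *sequence pair* $(\pi,\rho)$ consists of two linear orders on the labels. It defines a mode. Whenever $i<_\pi j$, the mode requires that

- $i$ is left of $j$ if $i<_\rho j$;
- $i$ is below $j$ if $j<_\rho i$.

We build sequence pairs by repeatedly adding a label at the front of $\pi$ and inserting it into $\rho$. A *slot* is a place where it can be inserted into $\rho$, including the two ends. Allowing every slot produces all $(n!)^2$ pairs. We allow only some.

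### 4.2 Admissibility Check

Fix a sequence pair and a slot $s$. Read the labels in the order $\pi$ while maintaining an interval of $\rho$ around $s$, initially all of $\rho$. A label that lies in the current interval is a *probe*. At each probe, write $+$ if $s$ comes after it in $\rho$ and $-$ otherwise. Then keep only the part of the interval on the same side of the probe as $s$. The resulting string is the *word* of $s$.

Equivalently, $e$ is a probe exactly when no label between $e$ and $s$ in $\rho$ precedes $e$ in $\pi$. Every infinite string of signs has exactly one prefix that is the word of a slot, and it determines that slot.

**Definition 1.** A slot is *admissible* if, once two consecutive letters of its word differ, all later consecutive letters also differ. The sequence pair on one label is a *zigzag pair*. A larger pair is a zigzag pair if deleting its $\pi$-first label leaves a zigzag pair in which that label's slot is admissible.

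For example, $---+-+$ is allowed and $+--$ is not. The first and last slots have constant words, so they are always admissible. On four labels, listing $\rho$-ranks in the order $\pi$, only $2143$ and $3412$ are excluded.

> **Algorithm 1: FindMode**
>
> **Input:** a placement of rectangles. **Output:** a zigzag pair that it satisfies.
>
> 1. If there is one rectangle, return the only pair.
> 2. Find a rectangle $q$ that is left of or below each of the others, and delete it.
> 3. Enlarge the remaining rectangles as in Appendix A.2.
> 4. Recursively find a pair $(\pi,\rho)$ for the enlarged placement.
> 5. Put $q$ first in $\pi$ and into an admissible slot of $\rho$ that is valid for the input. Return the result.

### 4.3 Properties of the Construction

**Theorem 1 (Completeness).** *There are exactly $n!\,B_n$ zigzag pairs on $n$ labels. Every placement of $n$ axis-aligned rectangles satisfies one of them. Algorithm 1 finds one in $O(n^3)$ time, counting coordinate comparisons at unit cost.*

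**Theorem 2 (Optimality).** *For axis-aligned rectangles with free side lengths and every $n\ge1$,*
$$\kappa_2(n)=\mu_2(n)=n!\,B_n.$$

Higher dimensions need a different construction. We enclose each box in a container that is cheap to describe, while ensuring that few pairs of containers overlap. Only those pairs need further information.

**Theorem 3 (Higher dimensions).** *Fix $d\ge3$. For axis-aligned boxes with free side lengths, as $n\to\infty$,*
$$n^{dn}(\log n)^{-O(n)}\le\kappa_d(n)\le\mu_d(n)\le n^{dn}(\log n)^{O(n)}.$$
*In particular, both quantities are $(n!)^{d+o(1)}$.*

## 5 Application to Planar Pushing

In the model of [1], bodies have fixed shapes and translate without rotating. For axis-aligned rectangles, substituting the side lengths into the zigzag modes covers the collision-free positions exactly with at most $n!\,B_n$ closed polyhedra. A coarser, elementary bound holds for other shapes.

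**Theorem 4.** *Fix $n$ convex polygons with nonempty interiors and at most $k$ edges each, all free to translate in the plane. Their collision-free configuration space is a union of at most $n!\,(48k)^{3n+1}$ closed polyhedra, each defined by at most $6n+2$ inequalities. It is not a union of fewer than $n!$ convex sets.*

Both upper bounds remain valid when some bodies are fixed as obstacles or the workspace is a convex polygon. These restrictions only add linear constraints.

Either cover gives a GCS. Each polyhedron becomes a vertex holding two knot points, and intersecting polyhedra are joined by edges that enforce continuity. A line segment meets each polyhedron in a closed subsegment. The trajectories of this GCS are therefore exactly the piecewise-linear collision-free motions, up to subdivision of segments.

These counts concern non-penetration. A pushing model needs further labels to specify which contacts transmit force, and we do not count those. Changing the cover preserves the lengths of motions but can change penalties for switching modes.

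## 6 Results

Table 1 compares the exact minimum with the earlier bounds.

**Table 1.** Number of modes for rectangles of arbitrary size, divided by $n!$.

| | $n=4$ | $5$ | $6$ | $7$ | $8$ | Growth |
|---|---|---|---|---|---|---|
| Sequence pairs [7,8] | 24 | 120 | 720 | 5040 | 40320 | $n!$ |
| Upper bound [9] | 23 | 104 | 530 | 2958 | 17734 | $\approx11.09^n$ |
| **Exact minimum** | **22** | **92** | **422** | **2074** | **10754** | $\Theta(8^n/n^4)$ |
| Lower bound [9] | 22 | 88 | 374 | 1668 | 7744 | $\approx6.83^n$ |

Theorem 1 also improves the enumeration bound for exact packing. Consider minimizing a convex piecewise-linear objective, such as weighted bounding-box wire length, over placements of $n$ given rectangles subject to linear constraints. One linear program per zigzag pair suffices, for a total of $O(n!\,8^n/n^4)$ programs. By Theorem 2, no complete list of modes that is independent of the sizes is shorter.

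## 7 Conclusion

For rectangles with free side lengths, non-penetration requires exactly $n!\,B_n$ convex sets, and general convex sets offer no saving over separating faces. For boxes with free side lengths in fixed dimension $d\ge3$, it requires $(n!)^{d+o(1)}$.

These lower bounds vary the side lengths, so a cover tailored to one choice of sizes may be smaller. Its optimal growth rate is left open, even for unit squares. It would also be useful for implicit search to know how few successors per zigzag mode suffice to represent all motions.

## Appendix A: Proofs

### A.1 Counting

We use the following classical fact [12,13]. Consider the tree with root $(1,1)$ at level $1$ and the rule
$$(u,v)\ \longrightarrow\ (1,v+1),\dots,(u,v+1),\ (u+1,1),\dots,(u+1,v).\tag{1}$$
It has $B_n$ nodes at level $n$.

**Lemma 1.** *There are $n!\,B_n$ zigzag pairs on $n$ labels.*

*Proof.* List the $\rho$-ranks in the order $\pi$. Let $m_1>\dots>m_u$ be the left-to-right minima of this list, and let $v$ be its number of left-to-right maxima.

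Suppose a word begins with exactly $j\ge1$ minus signs. Its first $j$ probes are $m_1,\dots,m_j$, so $j\le u$. If $j=u$, the word ends and gives the first slot. If $j<u$, the next probe is $m_{j+1}$ with sign $+$, and admissibility determines all later signs. The resulting slot lies between $m_{j+1}$ and $m_j$.

Thus each $j\in\{1,\dots,u\}$ gives exactly one admissible slot. Inserting a new $\pi$-first label there changes $(u,v)$ to $(u-j+1,v+1)$. Words beginning with $+$ are symmetric. This is rule (1), so each of the $n!$ orders $\pi$ has $B_n$ orders $\rho$. ∎

### A.2 Completeness

Say that $i$ is *straight left* of $j$ if it is left of $j$ and their $y$-intervals overlap. Define *straight below* in the same way, using the $x$-intervals. Neither notion requires touching.

If a placement satisfies $(\pi,\rho)$, the following hold for $i\ne j$. In each case, the other orders would demand a false separation.

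- **(F1)** If $x_i^-<x_j^+$ and $y_i^-<y_j^+$, then $i<_\pi j$.
- **(F2)** If $x_i^-<x_j^+$ and $y_j^-<y_i^+$, then $i<_\rho j$.
- **(F3)** If $i$ is straight left of $j$, then $i<_\pi j$ and $i<_\rho j$.
- **(F4)** If $i$ is straight below $j$, then $i<_\pi j$ and $j<_\rho i$.

The next lemma is standard [20].

**Lemma 2.** *Some rectangle is left of or below each of the others.*

*Proof.* Call a rectangle exposed if nothing is straight below it. Exposed rectangles exist and have non-overlapping $x$-intervals. Let $q$ be the leftmost one.

Suppose some $j\ne q$ has $x_j^-<x_q^+$ and $y_j^-<y_q^+$, and choose it with $y_j^-$ least. Since $q$ is exposed, $j$ is left of $q$. A rectangle straight below $j$ would satisfy the same two inequalities with smaller $y^-$. So $j$ is exposed, contradicting the choice of $q$. ∎

**Proof of Theorem 1.** Lemma 1 gives the count. We prove existence by induction on $n$, the case $n=1$ being trivial.

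Take $q$ from Lemma 2, put the origin at its upper right corner, and delete it. Every remaining rectangle has $x^-\ge0$ or $y^-\ge0$. Hence the sets of labels
$$\mathcal A=\{i:x_i^-<0\},\qquad \mathcal B=\{i:y_i^-<0\}$$
are disjoint. These two sets stay fixed throughout the proof.

It suffices to find a zigzag pair for the remaining rectangles with an admissible slot after all of $\mathcal A$ and before all of $\mathcal B$. Indeed, $q$ is left of every rectangle outside $\mathcal A$ and below every rectangle outside $\mathcal B$, so it can be inserted there. If $\mathcal A$ or $\mathcal B$ is empty, apply induction and use the first or last slot, respectively.

Assume both are nonempty. We enlarge rectangles in three steps. A pair satisfied after an enlargement is also satisfied before it, so every order relation forced along the way remains forced.

*Step 1: fix the ends of the allowed range.* For each rectangle with $x^+<0$, move its right side rightward until it reaches $0$ or meets a rectangle whose $y$-interval overlaps its own. Then, for each rectangle with $y^+<0$, move its top upward in the same manner. The result is a placement.

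Every member of $\mathcal A$ with $x^+<0$ is now straight left of another member of $\mathcal A$. Following these relations leads to a member with $x^+\ge0$. Such members have pairwise overlapping $x$-intervals. Let $a$ be the lowest of them. By (F3) and (F4), $a$ is the $\rho$-last member of $\mathcal A$ in every satisfied pair.

Symmetrically, let $b$ be the leftmost member of $\mathcal B$ with $y^+\ge0$. It is the $\rho$-first member of $\mathcal B$. By (F2), $a<_\rho b$. Our task is therefore to obtain an admissible slot between $a$ and $b$.

For a satisfied pair, write $M=\{e:a\le_\rho e\le_\rho b\}$. Its members other than $a$ and $b$ lie outside $\mathcal A\cup\mathcal B$. Consequently,
$$x_e^+>x_a^-\quad\text{and}\quad y_e^+>y_b^-\qquad\text{for all }e\in M.\tag{2}$$

*Step 2: prevent one end from coming first.* Consider the rectangle $T=[x_a^-,x_b^-]\times[y_b^-,y_b^+]$.

**Case I: some rectangle overlaps $T$.** We claim that $b$ is never the $\pi$-first member of $M$. If $a$ overlaps $T$, then $a$ is straight left of $b$, and (F3) proves the claim. Otherwise $b$ is below $a$. Let $g$ overlap $T$. Then $g$ is straight left of $b$, so it precedes $b$ in both orders. Also $x_a^-<x_g^+$ and $y_g^-<y_b^+<y_a^+$, so $a<_\rho g$ by (F2). Thus $g\in M$, which proves the claim.

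**Case II: no rectangle overlaps $T$.** Enlarge $b$ by adding $T$. Now $b$ is straight below $a$. By (F4), $a$ is never the $\pi$-first member of $M$.

*Step 3: build the herringbone.* Define two lists in the current placement.

- $a_1,\dots,a_p$ are the rectangles left of $a$ with nothing straight below them, ordered from left to right.
- $b_1,\dots,b_m$ are the rectangles below $b$ with nothing straight left of them, ordered from bottom to top.

The $a_i$ belong to $\mathcal A\setminus\{a\}$ and have non-overlapping $x$-intervals. The $b_j$ belong to $\mathcal B\setminus\{b\}$ and have non-overlapping $y$-intervals.

Give each $a_i$ the sign $+$ and each $b_j$ the sign $-$. Merge the lists, preserving both orders, into $h_1,\dots,h_{p+m}$ with sign string
$$w=\begin{cases}\sigma^{|p-m|}\,(+-)^{\min(p,m)}&\text{in Case I},\\ \sigma^{|p-m|}\,(-+)^{\min(p,m)}&\text{in Case II},\end{cases}$$
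where $\sigma$ is the sign of the longer list.

Extend each $a_i$ downward to the bottom coordinate of the next $b_j$ in the merged list, or of $b$ if there is none. Extend each $b_j$ leftward to the left coordinate of the next $a_i$, or of $a$ if there is none.

This is again a placement. The added parts miss all rectangles as they stood before Step 3, by the choice of the lists. Two members of the same list remain separated. An $a_i$ is left of every later $b_j$ in the merged list, and a $b_j$ is below every later $a_i$.

The lower left corners of $h_1,\dots,h_{p+m}$ are now nondecreasing in both coordinates, and all are at most $(x_a^-,y_b^-)$. By (F1) and (2), every satisfied pair has
$$h_1<_\pi\dots<_\pi h_{p+m}<_\pi e\qquad\text{for all }e\in M.\tag{3}$$

*Step 4: find the slot.* By induction, the enlarged placement satisfies a zigzag pair $(\pi,\rho)$. Let $s$ be any slot between $a$ and $b$. We claim that its probes outside $M$ are exactly $h_1,\dots,h_{p+m}$.

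Let $e<_\rho a$ be a probe. Since $a$ lies between $e$ and $s$, we have $e<_\pi a$, so $e$ is left of $a$. Suppose some $f$ was straight below $e$ just before Step 3. Then $x_f^-<x_e^+\le x_a^-$ at that time, so $f\ne b$ and $f\in\mathcal A$. By (F4), $f<_\pi e$ and $e<_\rho f\le_\rho a$. This contradicts $e$ being a probe. Hence $e$ is one of the $a_i$.

Conversely, suppose $a_i$ is not a probe. Then some $f$ between $a_i$ and $s$ in $\rho$ precedes $a_i$ in $\pi$. This $f$ is below the extended $a_i$, so $y_f^+<0$ and $f\in\mathcal B$. But all of $\mathcal B$ comes after $s$, a contradiction.

The other side is analogous. A probe $e>_\rho b$ is below $b$. A rectangle straight left of it before Step 3 would belong to $\mathcal B$ and, by (F3), prevent it from being a probe. So $e$ is one of the $b_j$. Conversely, a label preventing $b_j$ from being a probe would come after $s$ and be left of the extended $b_j$. It would then belong to $\mathcal A$, which is impossible. This proves the claim.

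By (3), the word of $s$ is therefore $w$ followed by the word of $s$ in the pair restricted to $M$.

In Case I, choose the slot of the restricted pair whose word is a prefix of $+-+-\cdots$. The word begins with $+$, so this is not the first slot of $M$. Its first probe is not $b$, so there is a second probe, with sign $-$. Hence it is not the last slot of $M$ either, and it lies between $a$ and $b$. Its full word is a prefix of $\sigma^{|p-m|}+-+-\cdots$, so it is admissible.

In Case II, use $-+-+\cdots$ and the fact that the first probe is not $a$. This completes the induction.

Each level of the recursion takes $O(n^2)$ operations and only compares or copies coordinates. The total is $O(n^3)$. ∎

### A.3 Optimality

Two boxes *touch* if a separation holds with equality on one axis and their intervals overlap on all other axes.

**Lemma 3.** *Let $P$ and $P'$ lie in a convex subset of $\mathcal F_d(n)$. If two boxes touch in $P$, their separation in $P$ also holds in $P'$.*

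*Proof.* Otherwise, for small $\theta>0$, the two intervals on that axis overlap in $(1-\theta)P+\theta P'$. The overlaps on the other axes persist, so this point is not a placement. ∎

**Proof of Theorem 2.** Theorem 1 gives $\kappa_2(n)\le\mu_2(n)\le n!\,B_n$. We construct $n!\,B_n$ placements, no two of which lie in a convex subset of $\mathcal F_2(n)$.

Index the cells of an $n\times n$ board by (row, column), with rows numbered from the top. A *diagonal tiling* partitions the cells into $n$ rectangles, each containing one diagonal cell.

There are at least $B_n$ diagonal tilings. This is known [14,15], and it also follows directly from (1). Suppose a tiling has $u$ tiles along its right side and $v$ along its bottom. Add a column on the right and a row at the bottom. For $j\in\{1,\dots,u\}$, let the new tile fill the new column from the bottom up to the top of the $j$th lowest right-side tile. Extend the higher right-side tiles rightward and the old bottom tiles downward. The new counts are $(u-j+1,v+1)$. The transposed construction gives the other children in (1). These children are distinct, and deleting the last row and column recovers the parent.

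Label each tiling in all $n!$ ways. Suppose two resulting placements $P,P'$ lie in one convex subset of $\mathcal F_2(n)$. Rename the labels in both so that tile $i$ contains $(i,i)$ in $P$.

We first observe that if tile $i$ ends in column $j<n$ in $P$, then it touches tile $j+1$ from the left. Indeed, the tile $\ell$ containing $(i,j+1)$ begins in column $j+1$, so $\ell\ge j+1$. It spans rows $i$ through $\ell$ and therefore contains $(j+1,j+1)$. Thus $\ell=j+1$.

In particular, tile $i$ touches tile $i+1$ from the left or from above. Either it ends in column $i$, or it contains $(i,i+1)$. By Lemma 3, tile $i$ is left of or above tile $i+1$ in $P'$ too. The diagonal orders therefore agree, and tile $i$ contains $(i,i)$ in $P'$.

If tile $i$ ends in column $j<n$ in $P$, the observation and Lemma 3 put it left of tile $j+1$ in $P'$. So it ends no later than column $j$ there. Transposition and a half-turn give the same conclusion for its other three sides. Each tile of $P'$ is thus contained in the corresponding tile of $P$. Both tile the board, so $P=P'$. ∎

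### A.4 Higher Dimensions

Let $L=\lceil\log_2n\rceil$, with $n$ large. Constants may depend on $d$.

**Proof of Theorem 3, lower bound.** Put $m=\lfloor n/L\rfloor$ and $N=n-(d-1)m$. Index the first $d-1$ axes cyclically by $\alpha$. Since $d\ge3$, axes $\alpha$ and $\alpha+1$ are different.

For each $\alpha$ and each $s\in\{1,\dots,m\}$, place a box $O_{\alpha,s}$ with these intervals:

- $[s,s+1]$ on axis $\alpha$;
- $[s-m-2,\,s-m-1]$ on axis $\alpha+1$;
- $[-1,1]$ on the other cyclic axes;
- $[0,N]$ on the last axis.

Boxes with the same $\alpha$ are separated on axis $\alpha$. They are also separated on that axis from the other boxes $O_{\alpha',s'}$, which end there at or before $1$.

The remaining $N$ boxes are plates. Assign them the $N$ unit intervals of $[0,N]$ on the last axis, in any order. Each plate independently chooses numbers $t_\alpha\in\{1,\dots,m\}$ and takes the interval $[t_{\alpha-1}-m-2,\ t_\alpha]$ on axis $\alpha$. Overlap with $O_{\alpha,s}$ would require both $s<t_\alpha$ and $s>t_\alpha-1$, which is impossible. We obtain $N!\,m^{(d-1)N}$ placements.

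Suppose two of them lie in one convex subset of $\mathcal F_d(n)$. All plate cross-sections contain $[-1,1]^{d-1}$, so consecutive plates touch. By Lemma 3, the orders of the plates agree. Each plate also touches $O_{\alpha,t_\alpha}$ on axis $\alpha$, so its parameter in the other placement satisfies $t'_\alpha\le t_\alpha$. By symmetry the parameters agree, and the placements are equal. Since $N!\ge m^N$ for large $n$,
$$\kappa_d(n)\ge m^{dN}=n^{dn}(\log n)^{-O(n)}.\qquad∎$$

For the upper bound, a *grid box* is a box with integer endpoints in $[0,2n]$. There are at most $G=(2n+1)^{2d}$ of them. We use two published facts.

**(a)** Fix $D$. After removing $m$ orthants $\{z:z\ge z_0\}$ from $\{0,\dots,R\}^D$, the remainder has $O((m+1)^{\lfloor D/2\rfloor})$ coordinatewise maximal points, uniformly in $R$. This is the upper bound theorem of [17], applied to the maximal monomials outside an Artinian monomial ideal.

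Encode a grid box by its upper endpoints together with $2n$ minus its lower endpoints. Inclusion becomes the coordinatewise order, and overlapping a given grid box becomes membership in an orthant. Taking $D=2d$, *any list of at most $n$ grid boxes has $O(n^d)$ maximal grid boxes that overlap none of them.*

**(b)** As a point varies in $\mathbb R^D$, any $H\ge D$ homogeneous linear inequalities take at most $(eH/D)^D$ patterns of truth values. This is Sauer's lemma [21] for halfspaces.

**Lemma 4.** *There is a constant $\gamma$ with the following property. Any list of at most $n$ grid boxes can be colored with any given number $t\le n$ of colors so that a grid box overlapping at least $\gamma tL$ members overlaps a member of every color.*

*Proof.* Color uniformly and independently. A given such box misses a given color with probability at most $e^{-\gamma L}$. For large enough $\gamma$, we have $Gn\,e^{-\gamma L}<1$. ∎

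Fix one such coloring for every list and every $t$.

**Proof of Theorem 3, upper bound.** We assign each placement a record from which a valid mode can be recovered, and then count records.

Replace the endpoints on each axis by their ranks, keeping ties. This preserves the truth value of every separation, so we may assume that the boxes $P_1,\dots,P_n$ are grid boxes. Color them with $L$ colors, and let $S$ be a smallest color class. Then $|S|\le n/L$, and a grid box avoiding $S$ overlaps fewer than $\gamma L^2$ of the $P_i$.

We construct containers $C_i\supseteq P_i$. First set $C_i=P_i$ for the members of $S$. Then process the other boxes in label order.

- Call $i$ *heavy* if $P_i$ overlaps at least $L^3$ earlier containers. In this case set $C_i=P_i$.
- Otherwise call $i$ *light*. Color the earlier containers with $L^3$ colors. The box $P_i$ avoids some color class. Let $C_i\supseteq P_i$ be a maximal grid box avoiding both that class and $S$.

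Every container either equals its box or avoids $S$. It therefore overlaps fewer than $\gamma L^2$ of the other original boxes. In particular, at most $\gamma n/L$ labels are heavy.

A light container avoids a color class, so it overlaps fewer than $\gamma L^4$ earlier containers. Heavy containers are original boxes, so together they have at most $\gamma nL^2$ overlaps with earlier containers. Thus $O(nL^4)$ pairs of containers overlap.

The record has four parts.

1. Whether each label is in $S$, heavy or light. There are at most $3^n$ choices.
2. The coordinates of the boxes that are in $S$ or heavy. There are $G^{O(n/L)}=2^{O(n)}$ choices.
3. For each light label, the avoided color and the chosen maximal box. Given the earlier containers, (a) leaves $O(L^3n^d)$ choices per label.
4. For each pair of overlapping containers, which separations their original boxes satisfy. Parts 1–3 determine these pairs. Applying (b) with $D=2dn$ and $H=O(nL^4)$ leaves $L^{O(n)}$ choices.

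The record determines a mode. For non-overlapping containers, take the first separation that they satisfy, which also holds for the boxes inside them. For overlapping containers, take the first true separation in part 4. The placement satisfies this mode, and there are at most $n^{dn}L^{O(n)}$ records. ∎

### A.5 Polygons of Fixed Shapes

**Proof of Theorem 4.** Describe each polygon's position by an interior reference point.

For the lower bound, place the reference points far apart on a line, in each of the $n!$ orders. Interpolating between two different orders makes two reference points coincide. So these configurations need different convex sets.

For the upper bound, choose axes so that no edge is vertical. The *events* of a polygon are its leftmost and rightmost vertices. Call a configuration *generic* if the closed polygons are disjoint and all events have different $x$-coordinates. Generic configurations are dense among the collision-free ones: scale the reference points by $1+\theta$ for small $\theta>0$, and then perturb them. It suffices to cover the generic configurations by the stated number of closed, collision-free polyhedra.

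Sweep a vertical line across a generic configuration. The polygons that it meets form a list from bottom to top, with *gaps* between them and at both ends. A leftmost vertex replaces one gap by two, and a rightmost vertex replaces two by one. This produces $3n+1$ gaps in total.

Regard each gap as an arc from the event that creates it to the event that ends it, with two extra nodes at $x=\pm\infty$. The arcs form a connected acyclic plane graph whose bounded faces correspond to the polygons. Root it at the initial gap. For each gap between two polygons, also choose an edge of one of them whose line separates them.

There are at most $12^r$ rooted planar maps with $r$ edges [22]. Counting orientations, face labels and separating edges, with $r=3n+1$, gives at most $12^r\,2^r\,n!\,(2k)^r=n!\,(48k)^{3n+1}$ structures.

For each structure that occurs, define a polyhedron by at most two linear inequalities per gap.

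1. The starting event has $x$-coordinate at most that of the ending event.
2. The chosen line has the gap's lower polygon weakly below it and its upper polygon weakly above it.

The generating configuration satisfies these inequalities. It remains to show that every configuration satisfying them is collision-free.

Take such a configuration and a vertical line through no event. By condition 1, the events to its left are closed under predecessors in the graph. Process them in a topological order, starting from the initial gap. We claim that the current gaps always link the polygons that have started but not ended into a single list. A leftmost event inserts its polygon into one current gap. A rightmost event removes its polygon and merges the two gaps next to it. Both operations preserve the claim.

The polygons met by the line thus form a list in which consecutive members share a gap. By condition 2, their intersections with the line appear in that order and do not overlap. Two polygons with intersecting interiors would overlap along some vertical line through no event. Hence the configuration is collision-free. ∎
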